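# Price-Setting Relays in Ad Hoc Networks: The Worst-Case Delay of Voluntary Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study ad hoc networks in which far-sighted users set their own relay prices. Utilities are smooth and concave, costs are smooth and convex, and both are private. Demand need not be elastic. We give a distributed algorithm with binding contracts that bills only changes in rate, needs no subsidy, and lets every user protect its current net benefit. With a shrinking step size, welfare converges to the optimum in every Bayes–Nash equilibrium. With a fixed step size and strongly concave utilities, every equilibrium approaches any fixed accuracy geometrically, with time constant $O(gh^2/(1-\delta))$. Here $h$ bounds the relays per route, $g$ bounds the flows per node, and $\delta$ is the discount factor. This order is optimal among deterministic protocols that give the same guarantees, have public outcomes, and converge geometrically under honest play. For $\delta$ close to 1, each such protocol has a Nash equilibrium on a simple network that needs $\Omega(gh^2/(1-\delta))$ rounds to halve the welfare loss.**

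## I. Introduction

Traffic in an ad hoc network is carried by the users themselves. A user who forwards a packet spends bandwidth and energy that it could have kept, so it is natural to let it charge for the service. Qiu and Marbach [1] asked whether users who choose these charges in their own interest end up sharing the network efficiently. Building on the work of Kelly *et al.* [2], they gave a positive answer in the limit where the demand at every relay is infinitely elastic. They left the general case open.

That limit removes all market power, whereas a relay on a fixed route is a monopolist. In the numerical example of [1], 18 of the 25 users relay traffic at price zero, and with a continuous demand each would gain from a small positive price. The resulting loss can be large. If a flow with demand $1-\lambda$ at total price $\lambda$ crosses $h$ idle relays, then in the equilibrium with trade each relay charges $1/(h+1)$. Only a fraction $(2h+1)/(h+1)^2$ of the optimal welfare remains. This is Cournot's problem of complements [3], studied for networks in [4], [5], [6].

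In this paper, we ask whether price-setting relays can reach the optimum under a different billing rule, and how long this must take. We let each price apply only to the *change* in a contracted rate. The network then converges to the optimum even when users have private information, lie, and plan ahead. They can delay convergence by a time that is quadratic in the route length. We show that no protocol in a broad class of voluntary protocols, centralized ones included, avoids this delay.

Much of the work on strategic bandwidth allocation concerns a one-shot game with complete information. Kelly's mechanism retains $3/4$ of the welfare when only the buyers are strategic [7], and other mechanisms make all Nash equilibria efficient [8]. For iterative algorithms, Groves payments make obedience one equilibrium [9], [10], but in general they do not combine voluntary participation with a balanced budget. With private information these requirements rule out immediate efficiency [11], and the conflict worsens as more parties must agree [12]. Some delay is therefore the cost of voluntary trade, and we determine its worst-case order. The closest earlier work concerns planning procedures for public goods, which we discuss in Section V.

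Section II gives the model and summarizes the results. Section III defines the algorithm, and Section IV studies the decisions of one user. Section V relates the algorithm to earlier procedures. Section VI proves convergence and bounds the delay, and Section VII proves the lower bound. Section VIII treats existence of equilibria and cartels.

## II. Pricing Model

Let $\mathcal N=\{1,\dots,N\}$ be the set of users and $S\subseteq\mathcal N$ the set of senders. Sender $m$ transmits at rate $x_m$ through a fixed set $r_m\subseteq\mathcal N\setminus\{m\}$ of relays. Put
$$\bar r_m=r_m\cup\{m\},\qquad H(n)=\{m\in S: n\in\bar r_m\}.$$
Let $h\ge1$ and $g\ge1$ be upper bounds on $|r_m|$ and $|H(n)|$. User $n$ has capacity $C_n>0$ and load $z_n=\sum_{m\in H(n)}x_m$. The feasible set is
$$X=\{x\ge0:\ z_n\le C_n \text{ for all } n\}.$$

### A. Utility and Cost Functions

User $n$ has a utility $U_n(x_n)$ for its own traffic and a battery cost $B_n(z_n)$. We call this pair its *type*. Terms that refer to a user's own traffic are omitted when it is not a sender.

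*Assumption 1:* On $[0,C_n]$, the function $U_n$ is concave and $B_n$ is convex. Both vanish at 0. Their derivatives take values in $[0,M]$ and are $L$-Lipschitz.

This covers the utilities and linear battery costs of [1]. Types are private, while routes, capacities, $M$ and $L$ are known. The social welfare is
$$W(x)=\sum_{m\in S}U_m(x_m)-\sum_{n\in\mathcal N}B_n(z_n),\qquad W^*=\max_XW .$$

### B. Voluntary Protocols

In each round $k=1,2,\dots$ the users send messages simultaneously. A *protocol* is a deterministic rule that maps the messages so far to binding rates $x^k$ and net receipts $t^k_n$, starting from given values at $k=0$. The net benefit of user $n$ in round $k$ is
$$u_n^k=U_n(x_n^k)-B_n(z_n^k)+t_n^k .$$
We call a protocol *voluntary* if it has the following two properties.

- **(V1)** For all messages, $x^k\in X$ and $\sum_nt_n^k\le0$.
- **(V2)** Every type of every user has a deterministic *honest* strategy. After any history, following it in round $k$ ensures $u_n^k\ge u_n^{k-1}$ for that type, whatever the others do.

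Thus there is no subsidy, and nobody can be forced to give up what it already has.

### C. User Optimization Problem

User $n$ has a discount factor $\delta_n\in(0,1)$. Let $\mathcal F_n^k$ denote what it knows after round $k$. This includes its type, its own messages and the feedback of the protocol. It may include any other signals about types and past play.

A *belief* of user $n$ is a probability law for the types and strategies of the others. Together with the user's own strategy, which may be randomized, it induces a law $P_n$ of play. The user is *rational* if its strategy maximizes
$$E_n\Big[\sum_{k\ge1}\delta_n^{k-1}u_n^k\Big].$$

*Assumption 2:* Every user is either honest, or rational with a belief that does not exclude the truth. The latter means that every $P_n$-null event determined by the user's sequence of observations is also null under the true law of play.

The condition on beliefs is that of Kalai and Lehrer [13]. It holds in every Bayes–Nash equilibrium, for any prior on types, because there $P_n$ is the true law.

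### D. Results

We construct a voluntary protocol in which each user announces at most two numbers per round, and we prove three results.

1. With a shrinking step size, Assumptions 1 and 2 imply $W(x^k)\to W^*$ almost surely. In all but a vanishing fraction of rounds, the relay prices are close to competitive prices (Proposition 1).

2. Let the utilities be $\sigma$-strongly concave and let $\delta_n\le\delta<1$. With a suitable fixed step size, every Bayes–Nash equilibrium approaches the optimum geometrically in expectation, up to a loss of $\varepsilon$ per user (Proposition 2). The time constant is
$$\tau=\frac{48\,gh^2}{\sigma(1-\delta)}\max\Big\{2L,\ \frac{6M}{\min_nC_n},\ \frac{8M^2}{\varepsilon}\Big\}.\tag{1}$$

3. Consider any voluntary protocol with public outcomes that converges geometrically under honest play. On a network with $\sigma=1$, and for $\delta$ close to 1, it has an equilibrium with delay $\Omega(gh^2L/(1-\delta))$. On that network our algorithm matches this bound up to an absolute constant (Proposition 3 and Corollary 1).

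## III. Iterative Algorithm

Fix positive margins $\eta_0\ge\eta_1\ge\cdots$ and step sizes $\alpha_k$ with
$$\eta_0\le\min\Big\{\frac{M}{2gL},\ \frac{\min_nC_n}{6g}\Big\},\qquad \alpha_k=\frac{\eta_k}{12hM}.\tag{2}$$

### A. Floors and Fees

Let $\chi(t)=\min\{1,\max\{0,t\}\}$. Define a price floor and a bid floor by
$$f_n^k(z)=M\,\chi\Big(4-\frac{C_n-z}{g\eta_k}\Big),\qquad \psi^k(x)=4hM\,\chi\Big(2-\frac{x}{\eta_k}\Big).$$
The first is positive only near capacity, and the second only near rate zero. In round $k$, user $n$ pays the fee
$$\Psi_n^k(x)=\int_0^{z_n}f_n^k(t)\,dt+\int_{x_n}^\infty\psi^k(t)\,dt ,$$
which is removed from circulation. On $X$ the fee is convex, nonnegative, of order $\eta_k$, and nonincreasing in $k$. It vanishes when $x_n\ge2\eta_k$ and $z_n\le C_n-4g\eta_k$. It plays the role of the penalty functions in [2].

### B. Rate and Payment Update

Sender $m$ pays each relay $n\in r_m$ a rent $p_{mn}^k$ per round, with $p^0_{mn}=0$. Define shares $\omega_{mm}=1/2$ and $\omega_{nm}=1/(2|r_m|)$ for $n\in r_m$. If $r_m$ is empty, set $\omega_{mm}=1$. Put
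$$X_k=\Big\{x\ge0:\ \sum_{m\in H(n)}\max\{x_m,3\eta_k\}\le C_n\text{ for all }n\Big\},$$
so that $X_0\subseteq X_1\subseteq\dots\subseteq X$. The algorithm starts at any $x^0\in X_0$ and proceeds as in Figure 1.

> **Messages:** Each user $n$ chooses a price $\mu_n^k\in f_n^k(z_n^{k-1})+[0,M]$. Each sender $m$ also chooses a bid $b_m^k\in\psi^k(x_m^{k-1})+[0,M]$.
>
> **Rate Update:** The users in $\bar r_m$ learn $d_m^k=b_m^k-\sum_{n\in\bar r_m}\mu_n^k$ and set
> $$x_m^k=x_m^{k-1}+\alpha_kd_m^k .$$
>
> **Payment Update:** For $n\in r_m$,
> $$p_{mn}^k=p_{mn}^{k-1}+(\mu_n^k+\omega_{nm}d_m^k)\,(x_m^k-x_m^{k-1}).$$

Fig. 1. Round $k$ of the iterative algorithm.

The receipt $t_n^k$ is rent received, minus rent paid, minus $\Psi_n^k(x^k)$. A price applies in both directions, so a relay that quotes a high price must also buy bandwidth back at a high price.

A natural start is $x_m^0=2\eta_0$ for all $m$. It incurs no fee and gives $u_n^0\ge-2gM\eta_0$, which can be made arbitrarily close to zero.

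*Lemma 1:* For all messages, $x^k\in X_k$ and $|x_m^k-x_m^{k-1}|\le\eta_k$.

*Proof:* Write $\eta=\eta_k$ and assume $x^{k-1}\in X_k$. Prices lie in $[0,2M]$, so their sum along a route is at most $4hM$. Hence $|d_m^k|\le5hM$, and the step is at most $\eta$. If $x_m^{k-1}\le\eta$, then $b_m^k\ge4hM$ and the rate does not fall. Thus $x^k\ge0$.

Fix $n$. If $z_n^{k-1}\le C_n-3g\eta$, the constraint of $X_k$ at $n$ follows from $\max\{x_m^k,3\eta\}\le x_m^{k-1}+3\eta$. Otherwise $\mu_n^k\ge M$. A flow $m\in H(n)$ with $x_m^{k-1}\ge2\eta$ then has $b^k_m\le M$ and does not grow. Any other flow in $H(n)$ stays below $3\eta$. So no term of the constraint increases. ■

Rents cancel in the sum of the receipts, so (V1) holds. Put
$$F_n^k(x)=U_n(x_n)-B_n(z_n)-\Psi_n^k(x),\qquad W_k=\sum_nF_n^k .$$
These functions are concave, and $\sum_nu_n^k=W_k(x^k)\le W(x^k)$.

*Lemma 2:* We have $\max_XW_k\ge W^*-8gMN\eta_k$.

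*Proof:* Let $x^*$ be optimal, write $\eta=\eta_k$, and set $x_m=\max\{x_m^*-6g\eta,0\}+2\eta$. If some $m\in H(n)$ has $x_m^*\ge6g\eta$, then $z_n\le C_n-4g\eta$. Otherwise $z_n\le2g\eta\le C_n-4g\eta$ by (2). So $x$ is feasible and incurs no fee. Relative to $x^*$, each utility falls by at most $6gM\eta$ and each cost rises by at most $2gM\eta$. ■

## IV. Decisions of a Single User

Below, $c$ denotes constants that depend on the parameters of the model and the algorithm, but not on $k$, the types or the messages.

### A. One Round

The honest message of user $n$ in round $k$ is
$$\hat\mu_n=B_n'(z_n^{k-1})+f_n^k(z_n^{k-1}),\qquad \hat b_n=U_n'(x_n^{k-1})+\psi^k(x_n^{k-1}).$$
It is admissible by Assumption 1. We drop the index $k$ where possible.

A message declares a marginal value for each flow in $H(n)$, namely $a_{nn}=b_n-\mu_n$ and $a_{nm}=-\mu_n$ for $m\ne n$. The honest message declares the true value $\hat a_{nm}=\partial_mF_n^k(x^{k-1})$. Note that $d_m=\sum_{n\in\bar r_m}a_{nm}$. Define
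$$s_{nm}=\hat a_{nm}-a_{nm},\qquad e_{nm}=d_m+s_{nm}.$$
For a relay, $s_{nm}=\mu_n-\hat\mu_n$ is its markup. The number $e_{nm}$ is the value that $d_m$ would have taken had user $n$ been honest. Finally, let
$$q_n^k=\frac{\alpha_k}4\sum_{m\in H(n)}\Big(\omega_{nm}e_{nm}^2+(1-\omega_{nm})s_{nm}^2\Big).$$
User $n$ can compute $q_n^k$ and $u_n^k$ from its own observations.

*Lemma 3:* Fix the history and all messages of round $k$.

(a) If user $n$ is honest, then $u_n^k-u_n^{k-1}\ge2q_n^k\ge0$. In particular, (V2) holds.

(b) If user $n$ had instead sent the midpoint of its message and its honest message, its net benefit would have changed by at least $\frac12(u_n^k-u_n^{k-1})+q_n^k$.

(c) Both $|u_n^k-u_n^{k-1}|$ and $q_n^k$ are at most $c\eta_{k-1}$.

*Proof:* For a feasible step $\Delta$, write
$$F_n^k(x^{k-1}+\Delta)=F_n^k(x^{k-1})+\sum_{m\in H(n)}\hat a_{nm}\Delta_m-R(\Delta).$$
The remainder $R$ is convex and nonnegative. By Assumption 1, the slopes of the floors, and the Cauchy–Schwarz inequality,
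$$R(\Delta)\le\frac12\Big(L+\frac{4hM}\eta\Big)\Delta_n^2+\frac12\Big(gL+\frac M\eta\Big)\sum_{m\in H(n)}\Delta_m^2\le\frac1{2\alpha}\sum_{m\in H(n)}\omega_{nm}\Delta_m^2 .\tag{3}$$
The last step uses $gL\le M/(2\eta)$, $\omega_{nn}\ge1/2$ and $\omega_{nm}\ge1/(2h)$.

The net rent of user $n$ changes by $\sum_{m\in H(n)}(\omega_{nm}d_m-a_{nm})\Delta_m$. For a relayed flow this is the payment rule. For the user's own flow it follows from
$$\sum_{j\in r_n}(\mu_j+\omega_{jn}d_n)=b_n-\mu_n-\omega_{nn}d_n .$$

For $\theta\in[0,1]$, let user $n$ send $\theta$ times its actual message plus $1-\theta$ times its honest message. This message is admissible, and it replaces $d_m$ by $e_{nm}-\theta s_{nm}$. Suppressing the subscript $nm$, the net benefit changes by
$$J(\theta)=w+\alpha\sum_{m\in H(n)}\big(\theta s+\omega(e-\theta s)\big)(e-\theta s)-R\big(\alpha(e-\theta s)\big),$$
where $w=\Psi_n^{k-1}(x^{k-1})-\Psi_n^k(x^{k-1})\ge0$. The actual change is $J(1)$.

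By (3), $J(0)\ge\frac\alpha2\sum_m\omega e^2$. This proves (a), where $s=0$.

The middle term of $J$ is quadratic in $\theta$ with leading coefficient $-\alpha\sum_m(1-\omega)s^2$, and $-R$ is concave. Hence
$$J(\tfrac12)\ge\tfrac12J(1)+\tfrac12J(0)+\frac\alpha4\sum_m(1-\omega)s^2\ge\tfrac12J(1)+q_n^k ,$$
which is (b). Part (c) holds because $e$ and $s$ are bounded and $w\le c\eta_{k-1}$. ■

The quantities $q_n^k$ can all be small only when the gradient $G^k=\nabla W_k(x^{k-1})$ is small.

*Lemma 4:* For all messages,
$$\sum_nq_n^k\ge\frac{\eta_k}{96h^2M}\|G^k\|^2 .$$

*Proof:* The shares along a route sum to one, so
$$G_m^k=d_m+\sum_{n\in\bar r_m}s_{nm}=\sum_{n\in\bar r_m}\big(\omega_{nm}e_{nm}+(1-\omega_{nm})s_{nm}\big).$$
The weights on the right sum to $|\bar r_m|\le2h$. By the Cauchy–Schwarz inequality,
$$(G_m^k)^2\le2h\sum_{n\in\bar r_m}\big(\omega_{nm}e_{nm}^2+(1-\omega_{nm})s_{nm}^2\big).$$
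Now sum over $m$ and use (2). ■

### B. Far-Sighted Users

A rational user may accept losses now in order to mislead the others or to avoid retaliation. The next lemma limits such behavior. Fix a rational user, drop the index $n$, and let $E^k$ be its conditional expectation given $\mathcal F_n^k$. Define
$$A^k=E^k\Big[\sum_{j>k}\delta^{j-k-1}(u^j-u^{j-1})\Big],\qquad Y^k=u^k+\frac{2\delta}{1+\delta}A^k .$$

*Lemma 5:* Almost surely under the user's belief, $0\le A^k\le c\eta_k$ and
$$E^{k-1}[Y^k-Y^{k-1}]=\frac{1-\delta}{1+\delta}\big(A^{k-1}+\delta E^{k-1}A^k\big)\ge(1-\delta)E^{k-1}q^k .$$

*Proof:* The upper bound on $A^k$ follows from Lemma 3(c). Summation by parts gives
$$(1-\delta)E^{k-1}\sum_{j\ge k}\delta^{j-k}u^j=u^{k-1}+A^{k-1}.$$
No other continuation from round $k$ yields more with positive probability, since the user could switch to it on that event.

One continuation is to be honest forever. By Lemma 3(a), this gives $A^{k-1}\ge0$.

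Another is to draw the round-$k$ message as planned, send its midpoint with the honest message, and be honest afterwards. The others cannot react within round $k$, and their later reactions cannot lower the user's net benefit. By Lemma 3(b),
$$A^{k-1}\ge E^{k-1}\big[\tfrac12(u^k-u^{k-1})+q^k\big].\tag{4}$$

By the definition of $A^k$,
$$E^{k-1}[u^k-u^{k-1}]=A^{k-1}-\delta E^{k-1}A^k .$$
This yields the equality in the lemma. Substituting it into (4) gives $A^{k-1}+\delta E^{k-1}A^k\ge2E^{k-1}q^k$, which yields the inequality. ■

## V. Planning Procedures for Public Goods

A flow is a public good for the users on its route. Seen this way, Figure 1 without floors is a discrete version of the procedure of Malinvaud [14] and of Drèze and de la Vallée Poussin [15]. In that procedure a quantity moves with the sum of the declared marginal values, and the declared surplus is shared. The protection that honesty gives in Lemma 3(a) goes back to [15]. Billing at the margin also appears in the regulation of a single monopolist [16].

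Roberts [17] proved convergence of the procedure when myopic agents play a complete-information equilibrium at each instant. Champsaur and Laroque [18] and Truchon [19] studied far-sighted agents, also with complete information. Long-run efficiency under private information has been proved for bilateral exchange among a continuum of traders [20], and we borrow from that setting the use of the option to stop trading. Deviating halfway toward the truth is a device from price-of-anarchy analysis [21].

The new step here is Lemma 5. It converts a one-round inequality into a bound that survives arbitrary reactions and needs only the user's own belief. This allows us to treat private information, mixed and history-dependent strategies, and capacity constraints together, and to obtain a rate that Section VII shows to be of optimal order.

## VI. Convergence Analysis

### A. Convergence of Welfare and Prices

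Call a price vector $\mu^*$ *competitive* if there is an $x\in X$ such that, for all $m$ and $n$,
$$U_m'(x_m)\le\sum_{n\in\bar r_m}\mu_n^*,\quad\text{with equality if }x_m>0,$$
$$\mu_n^*\ge B_n'(z_n),\quad\text{with equality if }z_n<C_n .$$
These are the optimality conditions for $W$. For $B_n=0$ they describe the prices that [1] obtains under infinitely elastic demand.

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $\eta_k=\eta_0(k+1)^{-\beta}$ with $1/2<\beta\le1$. Then the following hold almost surely.

(a) $W(x^k)\to W^*$. If the utilities are strictly concave, then $x^k$ converges to the unique optimal allocation.

(b) For every $\xi>0$ and all $k$ outside a set of density zero, there is a competitive $\mu^*$ with $|\mu_n^k-\mu_n^*|\le\xi$ for every user $n$ that is a relay.

*Proof:* Consider a rational user $n$. By Lemma 5, the process
$$Y_n^k-(1-\delta_n)\sum_{j\le k}q_n^j$$
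is a submartingale under $P_n$. Its increments are bounded by $c\eta_{k-1}$, and $\sum_k\eta_k^2<\infty$. The martingale part of its Doob decomposition therefore converges, and the process is $P_n$-almost surely bounded below. Since $A_n^k$ is bounded,
$$\inf_k\Big(u_n^k-(1-\delta_n)\sum_{j\le k}q_n^j\Big)>-\infty .\tag{5}$$
This event is determined by the user's observations, so by Assumption 2 it has true probability one. Honest users satisfy (5) by Lemma 3(a).

We add (5) over all users and use $\sum_nu_n^k\le W^*$. Together with Lemma 4, this gives, almost surely,
$$\sum_k\sum_nq_n^k<\infty,\qquad\sum_k\eta_k\|G^k\|^2<\infty .\tag{6}$$
Fix a realization that satisfies (6).

(a) Let $D_k=W^*-W(x^k)$. Lemma 2 and the concavity of $W_k$ give $D_{k-1}\le c\eta_k+c\|G^k\|$. Fix $\xi>0$. By (6), the sum of $\eta_k$ over the rounds with $D_{k-1}\ge\xi$ is finite. Since $\sum_k\eta_k=\infty$, we have $D_k<\xi$ infinitely often.

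By Lemma 1, $|D_k-D_{k-1}|\le c\eta_k$. So the total change of $D$, from a round where it is at least $\xi$ to the next round where it is below $\xi$, is bounded by the tail of a convergent series. Hence $\limsup_kD_k\le\xi$, and $D_k\to0$. The second claim follows from the compactness of $X$.

(b) Let $\bar q^k=\sum_nq_n^k/\alpha_k$. We claim that there is a $\theta>0$ such that the conclusion holds in all sufficiently late rounds with $\bar q^k\le\theta$.

If not, it fails along a subsequence on which $\bar q^k\to0$ and $(x^{k-1},\hat\mu^k)$ converges to some $(x,\mu^*)$. Along this subsequence, $\mu_n^k-\hat\mu_n^k\to0$ for every relay, because $1-\omega_{nm}\ge1/2$. Moreover, by Lemma 4,
$$G_m^k=U_m'(x_m^{k-1})+\psi^k(x_m^{k-1})-\sum_{n\in\bar r_m}\hat\mu_n^k\to0 .$$
The floors are nonnegative. The bid floor of $m$ is eventually zero if $x_m>0$, and the price floor of $n$ is eventually zero if $z_n<C_n$. So $\mu^*$ is competitive, which is a contradiction.

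By (6), the sum of $1/(k+1)$ over the rounds with $\bar q^k>\theta$ is finite. These rounds therefore have density zero. ■

Thus the price-taking behavior that [1] derives from infinite elasticity arises here in the long run, at any elasticity.

### B. Speed of Convergence

Now keep the margin fixed at $\eta_k=\eta$, so that $W_k=W_0$ for all $k$. Let
$$\Gamma_k=\max_XW_0-W_0(x^k).$$
By Lemma 2,
$$W^*-W(x^k)\le\Gamma_k+8gMN\eta .\tag{7}$$
The last term can be dropped when some optimal allocation incurs no fee.

*Proposition 2:* Let Assumption 1 hold, let every $U_m$ be $\sigma$-strongly concave, and let $\delta_n\le\delta<1$ for all $n$. Then every Bayes–Nash equilibrium satisfies, for all $k\ge0$,
$$\sum_{j\ge k}E\,\Gamma_j\le\tau e^{-k/\tau}E\,\Gamma_0,\qquad\tau=\frac{48h^2M}{(1-\delta)\sigma\eta}.$$

*Proof:* Let $Z_k=E\max_XW_0-\sum_nEY_n^k$. Then
$$Z_k=E\,\Gamma_k-\sum_n\frac{2\delta_n}{1+\delta_n}EA_n^k .$$
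So $Z_k\le E\,\Gamma_k$, and $Z_k$ is bounded below. The equality in Lemma 5 gives
$$Z_{k-1}-Z_k\ge\frac{1-\delta}2\sum_nEA_n^{k-1}\ge0 .$$
Hence $EA_n^k\to0$, and $Z_k$ decreases to a nonnegative limit. In particular, $Z_k\ge0$.

Strong concavity gives $\|G^k\|^2\ge2\sigma\Gamma_{k-1}$. By Lemmas 4 and 5,
$$Z_{k-1}-Z_k\ge E\,\Gamma_{k-1}/\tau\ge Z_{k-1}/\tau .$$
It follows that $Z_k\le e^{-k/\tau}E\,\Gamma_0$. Summing the first inequality gives $\sum_{j\ge k}E\,\Gamma_j\le\tau Z_k$. ■

Taking the largest $\eta$ that satisfies (2) and $8gM\eta\le\varepsilon$ gives (1). For given $g$ and $h$, the time constant does not depend on the number of users.

## VII. A Lower Bound for Voluntary Protocols

In this section, we show that the order $gh^2L/(1-\delta)$ is not peculiar to our algorithm.

### A. Network and Protocols

There are $g$ senders of capacity 1. They all use the same $h\ge2$ relays, which have capacity $g$ and no traffic of their own. The possible types are those of Assumption 1 with $M=2$ and some $L\ge1$.

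The true types are known to all users. Every sender has $U(x)=x-x^2/2$ and $B(z)=z/2$, and every relay has $B=0$. Thus
$$W^*-W(x)=\tfrac12\|x-\tfrac12\mathbf 1\|^2 .$$
The initial state is $x^0=\frac14\mathbf 1$ and $t^0=0$. All users have discount factor $\delta$.

We allow any voluntary protocol, with arbitrary messages, memory and central computation. We assume that rates and receipts are observed by all users, and that the protocol works when it is obeyed.

- **(V3)** There is an integer $T$ with the following property. For all types with 1-strongly concave utilities and an optimum in $[\frac14,\frac12]^g$, and after any history, $T$ rounds of honest play by all users at least halve $W^*-\sum_nu_n$.

*Proposition 3:* Let $Q=gh^2L\ge40$, and consider a protocol that satisfies (V1)–(V3). Suppose that $\delta$ is so close to 1 that
$$K=\Big\lfloor\frac1{160g(1-\delta)}\Big\rfloor\ge T\lceil\log_2(800g)\rceil .$$
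Then there is a pure Nash equilibrium in which
$$W^*-W(x^k)\ge\tfrac12\big(W^*-W(x^0)\big)\qquad\text{for all }k\le\frac{Q}{200(1-\delta)} .$$

In the equilibrium that we construct, all users overstate their costs and withdraw the overstatement slowly. The relays also claim that their costs rise steeply just above the current load, which leaves a deviator little to gain. Slow concessions enforced by threats are known from durable-goods monopoly and contribution games [22], [23]. Here (V2) itself supplies the threat, so the construction applies to every protocol in the class.

### B. Proof of Proposition 3

*Step 1: the strategies.* Put
$$\theta=\frac1{4gQ},\qquad\rho_j=\tfrac14(1+\theta)^{-j},\qquad y_j=\tfrac12-\rho_j .$$
For $j\ge1$, put
$$\ell_j=y_j-y_{j-1}=\theta\rho_j,\qquad v_j=\frac{\rho_j}Q=4g\ell_j,\qquad\nu_j=\frac{\rho_j-v_j}h .$$
Let $\phi(w)=\int_0^w\chi(Lt)\,dt$, which is zero for $w\le0$.

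Divide time into epochs $j=1,2,\dots$ of $K$ rounds each. In epoch $j$, every user plays the honest strategy of a *false type*. A sender adds $v_jz$ to its cost at load $z$, and a relay adds $\nu_jz+\phi(z-gy_j)$. These types satisfy Assumption 1.

This defines a deterministic path of rates and receipts. If the observed outcome first leaves that path in epoch $j$, all users keep the false types of epoch $j$ forever.

*Step 2: the path.* The false welfare of epoch $j$ is maximized at $y_j\mathbf 1$. Its maximum exceeds the sum of the false net benefits by
$$\Phi_j=\tfrac12\|x-y_j\mathbf 1\|^2+h\,\phi\Big(\sum_mx_m-gy_j\Big)+\Big(-\sum_nt_n\Big).$$
All three terms are nonnegative. We claim that at the start of epoch $j$,
$$\|x-y_{j-1}\mathbf 1\|\le\ell_j/10,\qquad-\sum_nt_n\le\ell_j^2/200 .\tag{8}$$

This holds for $j=1$. If it holds for $j$, then every rate starts the epoch in $[y_j-1.1\ell_j,\ y_j-0.9\ell_j]$. The $\phi$ term is then zero, and $\Phi_j\le g\ell_j^2$. By (V2), $\Phi_j$ does not increase during the epoch, so throughout the epoch
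$$\|x-y_j\mathbf 1\|\le\sqrt{2g}\,\ell_j .\tag{9}$$
By (V3) and the choice of $K$, the epoch ends with $\Phi_j\le\ell_j^2/800\le\ell_{j+1}^2/200$. This gives (8) for $j+1$.

*Step 3: the payoff from complying.* Fix a user. Let $\pi_j=v_j$ if it is a sender and $\pi_j=g\nu_j$ if it is a relay. In both cases $\pi_j\ge v_j$, because $Q-1\ge h$. Put $\kappa_j=\pi_jv_j$, which is proportional to $\rho_j^2$. Let $\bar u_j$ be the user's true net benefit at the start of epoch $j$.

The true net benefit equals the false one plus the added cost. The false one does not fall during the epoch, and the $\phi$ term starts at zero. Hence, during epoch $j$,
$$u-\bar u_j\ge\pi_j\min_m\big(x_m-x_m^{\rm start}\big).$$
By (9), this gives $u\ge\bar u_j-\kappa_j$ throughout the epoch. By (8), every rate rises by at least $0.8\ell_j$ over the whole epoch, so
$$\bar u_{j+1}\ge\bar u_j+\frac{\kappa_j}{5g}.$$
For $0\le i<40g$ we have $\kappa_{j+i}\ge(1-2i\theta)\kappa_j\ge\kappa_j/2$. Therefore $\bar u_{j+40g}\ge\bar u_j+4\kappa_j$.

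So the net benefit is at least $\bar u_j-\kappa_j$ from epoch $j$ on, and at least $\bar u_j+3\kappa_j$ from epoch $j+40g$ on. Also $\delta^{40gK}\ge1-40gK(1-\delta)\ge3/4$. For every round $k$ of epoch $j$, we conclude that
$$(1-\delta)\sum_{i\ge k}\delta^{i-k}u^i\ge\bar u_j+2\kappa_j .\tag{10}$$

*Step 4: the payoff from deviating.* Suppose that the user deviates, and that the outcome first leaves the path in a round $k$ of epoch $j$. From the start of that epoch, the others play honestly for fixed false types, so their false net benefits never fall. At any later time, the deviator's false net benefit has therefore risen by at most $g\ell_j^2-\Phi_j$.

Let $w$ be the deviator's current load minus its load at $y_j\mathbf 1$. Including the change in its added cost, we obtain
$$u-\bar u_j\le g\ell_j^2+1.1\,\pi_j\ell_j+\begin{cases}v_jw-w^2/2&\text{for a sender,}\\ \nu_jw-(h-1)\phi(w)&\text{for a relay.}\end{cases}$$
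The first two terms are at most $\kappa_j/16$ and $0.3\kappa_j$. For a sender, the last term is at most $v_j^2/2\le\kappa_j$. For a relay it is largest at $Lw=\nu_j/(h-1)\le1$, where it equals
$$\frac{\nu_j^2}{2(h-1)L}\le\frac{\nu_j\rho_j}{h^2L}=\kappa_j .$$
Hence $u\le\bar u_j+2\kappa_j$ in every round from $k$ on. By (10), the deviation is not profitable, and the strategies form a Nash equilibrium.

*Step 5: the loss.* For $j\le gQ$ we have $\rho_j\ge(1-j\theta)\rho_0\ge\frac34\rho_0$. By (9), throughout such an epoch,
$$\|x-\tfrac12\mathbf 1\|\ge\sqrt g\,\rho_j(1-\sqrt2\,\theta)\ge0.74\sqrt g\,\rho_0 .$$
So at least half of the initial loss remains for $\lfloor gQ\rfloor K$ rounds. Since $gQ\ge40$ and $K\ge10$, this number is at least $Q/(200(1-\delta))$. ■

### C. Matching the Bounds

Define the *delay* of an equilibrium on this network as its total loss divided by the initial loss,
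$$\frac{\sum_{k\ge0}E\,[W^*-W(x^k)]}{W^*-W(x^0)} .$$

*Corollary 1:* On the network above, let $gh^2L\ge40$. Every protocol that satisfies (V1)–(V3) has, for all $\delta$ sufficiently close to 1, a Nash equilibrium with delay at least
$$\frac{gh^2L}{400(1-\delta)} .$$
The algorithm of Figure 1 with the fixed margin $\eta=1/(8gL)$ satisfies (V1)–(V3). For every $\delta$, each of its Nash equilibria has delay at most
$$\frac{768\,gh^2L}{1-\delta}.$$

*Proof:* The first claim follows from Proposition 3. The chosen margin satisfies (2), we have $x^0\in X_0$, and no fee is due on $[\frac14,\frac12]^g$. For the types in (V3), therefore, $W^*-\sum_nu_n^k=\Gamma_k$. Under honest play, Lemmas 3(a) and 4 give
$$\Gamma_k\le\Big(1-\frac{\eta}{24h^2M}\Big)\Gamma_{k-1},$$
which proves (V3). The upper bound is Proposition 2 with $\sigma=1$ and $M=2$, combined with (7) without its last term. ■

Some initial allotment or fee is also necessary for convergence in every equilibrium. Take any voluntary protocol that starts at $x^0=0$ and $t^0=0$. Let sender 1 have $U(x)=Mx$, let user 2 be its relay, and let both have zero cost. Suppose that the sender plays honestly for $U=0$ and the relay plays honestly for $B(z)=Mz$. The first strategy forces $t_1\ge0$ and the second forces $t_2\ge Mx_1$. By (V1), neither user can obtain a positive net benefit against the other's strategy. So this is an equilibrium in which no traffic is ever sent.

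## VIII. Extensions

### A. Discrete Prices and Existence of Equilibria

Propositions 1 and 2 do not assert that an equilibrium exists for every prior. Existence can be ensured by discretizing. In round $k$, require each price and bid to exceed its floor by a multiple of $M2^{-k}$. Suppose that the prior has finite support and that each round has finitely many signals.

Every truncation of this game is finite and has an equilibrium. Behavior strategies form a compact set in the product topology, and by Lemma 3(c) the truncated payoffs converge uniformly. A limit of equilibria of the truncations is therefore an equilibrium of the infinite game, as in [24].

Proposition 1 holds for all these equilibria. The net benefit in round $k$ is Lipschitz in the user's own message, uniformly in $k$. Rounding the deviation in Lemma 5 to the grid thus changes (4) by at most $c2^{-k}$. These errors are summable, so (5) and the rest of the proof are unchanged.

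### B. Cartels

Suppose that the users are partitioned into cartels, each of which pools its information and maximizes the discounted sum of its members' net benefits. For a cartel and a flow $m$, define $\omega$ and $s$ as the sums of $\omega_{nm}$ and $s_{nm}$ over the members in $\bar r_m$, and put $e=d_m+s$.

Summing (3) and the change in net benefit over the members gives the same formula for $J(\theta)$, and hence Lemma 3 for the cartel. The shares of the cartels on a route still sum to one, and there are at most $h+1$ of them, so Lemma 4 also holds. Lemma 5 uses only Lemma 3. Therefore Proposition 1(a) and Proposition 2 hold with cartels in place of users, with the same constants.

## IX. Conclusions

When prices apply to changes in binding contracts, relays that set their own prices reach the social optimum without any assumption on elasticity. Strategic behavior instead causes delay. Among voluntary protocols with public outcomes that converge geometrically when obeyed, the best worst-case delay for patient users is of order $gh^2/(1-\delta)$, and a simple distributed algorithm attains it.

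We changed the billing rule of [1], and have not characterized the equilibria of per-packet billing. Our bounds concern the total loss over time, and discounted welfare can remain far from optimal. The lower bound uses Nash equilibria that need not be subgame perfect, and it does not cover protocols whose honest convergence takes as long as the users' horizon. Whether the factor $1/\varepsilon$ in (1) is necessary remains open.
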